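# EVERY SUBSTRING AT THE PRICE OF ONE: PATTERN-OPTIMAL PRIVATE COUNTS AND SYNTHETIC CORPORA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $n$ users each hold a string of length at most $\ell$, and that we wish to publish substring frequencies under user-level differential privacy. Existing algorithms guarantee error $\tilde O(\ell/\varepsilon)$ on every pattern, which is near-optimal for the worst pattern. We show that long patterns need polynomially less. Let $\Delta(P)$ be the largest number of times that one string can contain $P$; this is $O(\ell/|P|)$ unless $P$ is periodic. We give a near-linear-time $(\varepsilon,\delta)$-differentially private algorithm that estimates all frequencies at once, with error $\tilde O(\Delta(P)/\varepsilon)$ on each $P$. Up to logarithmic factors, this error would be necessary even if $P$ were the only query. When each user is counted once per pattern, the error is $\tilde O(\sqrt{\min\{\ell/|P|,z\}}/\varepsilon)$, where $z$ bounds the Lempel–Ziv size of a user's string. This is also tight.

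Both results come from a factorization of substring counts that charges each user for a few anchor positions. The factorization also gives a polynomial-time private algorithm that outputs $n$ actual strings and preserves the frequency of every $P$ to within $\tilde O(\Delta(P)/\varepsilon)$. For counts of users, we show that accurate synthetic data is cryptographically hard to produce.

## 1 INTRODUCTION

Much of what is learned from text, travel records and genomes is read off substring frequencies. Phrase lists, $n$-gram models and tables of popular routes are examples. When each string belongs to one person, such statistics call for user-level *differential privacy* (DP), which hides the replacement of a whole string.

Bernardini, Bille, Gørtz and Steiner (2025) (BBGS) released all substring frequencies with error $\tilde O(\ell/\varepsilon)$. They also proved that error $\Omega(\ell)$ is unavoidable, even under approximate DP. Guo, Holland and Wu (2027) (GHW) found the frequent substrings in near-linear time. Our starting point is the virtual search tree algorithm (VST) of Anonymous (2027), which lowers the error of that task to $O(\varepsilon^{-1}\ell\log(n\ell)\log(n\ell/\beta))$. That paper also suggests that its tree could stand in for synthetic data.

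These improvements concern logarithms, but the main cost is the factor $\ell$, and every pattern pays it. The factor is plainly needed for a single letter, which one user can repeat $\ell$ times. A nonperiodic passage of length $\ell/10$ fits into a string only a constant number of times, so counting it alone takes noise $O(1/\varepsilon)$. This leads us to ask:

*Can all substrings be released together, each with the error it would need on its own? Can the release be an actual dataset?*

Up to logarithmic factors, the answer to both questions is yes. Table 1 lists the bounds.

| Reference | Privacy | Occurrence error | User-frequency error | Time |
|---|---|---|---|---|
| BBGS | $\varepsilon$ | $\ell$ | $\ell$ | $n^2\ell^4$ |
| BBGS | $(\varepsilon,\delta)$ | $\ell$ | $\sqrt\ell$ | $n^2\ell^4$ |
| GHW, VST (discovery) | $\varepsilon$ | $\ell$ | – | $n\ell+\lvert\Sigma\rvert$ |
| Theorem 4.1 | $(\varepsilon,\delta)$ | $\Delta(P)$ | $\sqrt{\min\{\ell/\lvert P\rvert,z\}}$ | $n\ell$ |
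| Theorem 4.3(a) | $\varepsilon$ | $\Delta(P)$, for frequent $P$ | – | $n\ell+\lvert\Sigma\rvert$ |
| Theorem 4.3(b) | $\varepsilon$ | – | $z$ | polynomial |
| Theorem 5.1 (synthetic) | $(\varepsilon,\delta)$ | $\Delta(P)$ | hard (Theorem 5.2) | polynomial |

Table 1: Error on a pattern $P$, holding for all patterns simultaneously. Logarithmic factors and $1/\varepsilon$ are omitted. "Frequent" means frequent enough for VST to discover.

### 1.1 Our Contributions

First, we give one near-linear-time release whose error on every pattern matches the single-query lower bound, up to logarithmic factors. Under pure DP the same holds for all patterns above the discovery threshold of VST. Thus, for long nonperiodic patterns, the known lower bound limits how low the threshold can be. Once the threshold is high enough, it can be enforced much more sharply.

Second, we determine how many users must share a phrase before it can be published. For phrases of length $m$, the answer is $\tilde\Theta(\sqrt{\ell/m}/\varepsilon)$ when the alphabet is large enough. The best previous upper bound was $\tilde O(\sqrt\ell/\varepsilon)$. Our algorithm also adapts to repetitive strings without being told their compressed size.

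Third, we obtain a synthetic corpus with pattern-optimal error in polynomial time. To our knowledge, no efficient private algorithm was known to output $n$ strings preserving all substring frequencies even to within $\tilde O(\ell/\varepsilon)$.

Our logarithmic factors are unoptimized and much larger than those of VST. We claim no improvement on patterns with $\Delta(P)$ close to $\ell$ in the worst case.

### 1.2 Technical Overview

**Counting on a Pair of Tries.** Earlier algorithms read an occurrence from its first symbol, so each user affects $\ell$ paths of one trie. We read it outward in both directions from an interior *anchor*. A pattern becomes a pair of nodes in two tries. We show that if each user has $K$ anchors and contributes at most $c$ to a count, then all pairs can be counted with error $\tilde O(\sqrt{cK}/\varepsilon)$. The cap $c$ makes a user's contribution nonlinear in the anchors. The main step is to show that its mixed differences nevertheless have small total size.

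**Few Anchors Suffice.** Users must choose their anchors separately, yet cut a shared pattern at the same place. Sampling short substrings achieves this for nonperiodic patterns. For periodic patterns, it is enough to anchor the first few repetitions in each periodic stretch. A poor choice of anchors can only undercount. We may therefore try polylogarithmically many choices and return the largest lower bound.

**From Counts to Strings.** Linear functions of substring frequencies can be optimized over all strings by dynamic programming. This yields a fractional corpus that fits the private estimates. Rounding it by independent sampling could add error growing as $\sqrt n$. Our factorization has small column norms, so discrepancy rounding adds only $\tilde O(\Delta(P))$.

### 1.3 Comparison with Prior Work

From BBGS we take the use of heavy paths and dyadic intervals, which we extend to capped counts on a product of two tries. VST enters directly in Theorem 4.3(a), where it supplies the tries. The polynomial improvement over both comes from reducing the number of paths that one user affects. Several other ingredients come from string indexing, and Appendix A credits them individually.

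**Organization.** Section 2 gives the definitions. Section 3 develops private counting on pairs of tries, and Section 4 reduces substring counting to it. Section 5 treats synthetic data. Appendices A and B cover related work and standard tools, and Appendices C–H give the proofs.

## 2 PROBLEM SETUP

**Notation and Data Model.** Throughout, $n,\ell\ge2$, $\varepsilon\in(0,1]$ and $\beta\in(0,1)$. The alphabet $\Sigma$ consists of integers, with $2\le|\Sigma|\le(n\ell)^{O(1)}$. A dataset is $\mathcal D=(S_1,\dots,S_n)\in(\Sigma^{1:\ell})^n$, where $\Sigma^{1:\ell}$ is the set of strings of length $1$ to $\ell$. The notation $\tilde O$ hides a fixed power of $\log(n\ell/(\beta\delta))$, with $\delta$ omitted under pure DP. Running times treat arithmetic and noise sampling as unit-cost operations.

We write $\mathsf e$ for the empty string and $u\preceq v$ when $u$ is a prefix of $v$. A *trie* is a finite prefix-closed set of strings. The *scale* of a pattern $P$ is the power of two $m$ with $m/2<|P|\le m$. Its smallest period is $\mathrm{per}(P)\le|P|$.

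### 2.1 Frequencies and Privacy

Let $f_S(P)$ be the number of occurrences of $P$ in $S$. For an integer *cap* $c\ge1$, put
$$f_{\mathcal D}(P)\doteq\sum_i f_{S_i}(P),\qquad f^c_{\mathcal D}(P)\doteq\sum_i\min\{c,f_{S_i}(P)\}.$$
We call $f_{\mathcal D}$ the *frequency* and $f^1_{\mathcal D}$ the *user frequency*.

**Definition 2.1 (Differential privacy).** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for every event $E$ and all datasets that differ in one user's entry. It is $\varepsilon$-DP, or pure, if $\delta=0$.*

Estimates with $f_{\mathcal D}(P)-\alpha(P)\le\hat f(P)\le f_{\mathcal D}(P)$ solve frequent-substring discovery at every threshold $\tau$. The set $\{P:\hat f(P)\ge\tau\}$ contains each pattern of frequency at least $\tau+\alpha(P)$, and none of frequency below $\tau$.

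### 2.2 Sensitivity and Novelty

**Definition 2.2 (Sensitivity).** *The sensitivity of $P\in\Sigma^{1:\ell}$ is*
$$\Delta(P)\doteq\max_{S\in\Sigma^{1:\ell}}f_S(P)=1+\Big\lfloor\frac{\ell-|P|}{\mathrm{per}(P)}\Big\rfloor.$$

The equality holds because occurrences are at least $\mathrm{per}(P)$ apart, and the periodic extension of $P$ attains this spacing.

**Definition 2.3 (Novelty).** *Divide the positions of $S$ into consecutive blocks of length $m$. A block is* novel *if the leftmost occurrence of some length-$m$ substring starts in it. Let $\kappa_m(S)$ be one plus the number of novel blocks, and let $\kappa_m(\mathcal D)\doteq\max_i\kappa_m(S_i)$.*

The LZ77 parse divides a string into the fewest phrases such that each is a single symbol or also occurs at an earlier position. Let $z$ be the largest number of phrases of any $S_i$. A leftmost occurrence cannot lie inside a copied phrase, so it contains the first position of some phrase. Each phrase therefore accounts for at most two novel blocks, and
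$$\kappa_m(\mathcal D)\le1+\min\{\lfloor\ell/m\rfloor,\,2z\}.\tag{1}$$

## 3 PRIVATE COUNTING ON PAIRS OF TRIES

A position $j$ of $S$ has a *left context* $\mathsf L(S,j)\doteq S[j-1]S[j-2]\cdots S[1]$ and a *right context* $\mathsf R(S,j)\doteq S[j]S[j+1]\cdots S[|S|]$.

**Definition 3.1 (Anchored strings).** *An anchored string is a pair $(S,J)$, where $J$ is a set of positions of $S$. For strings $u,v$, let*
$$N_{S,J}(u,v)\doteq|\{j\in J:\ u\preceq\mathsf L(S,j),\ v\preceq\mathsf R(S,j)\}|.$$
*For $n$ anchored strings and a cap $c$, let $G(u,v)\doteq\sum_i\min\{c,N_{S_i,J_i}(u,v)\}$.*

The function $G$ cannot increase when either argument is extended. In this section $m<2\ell$ is a power of two and $c<2\ell$.

**Lemma 3.2 (Factorization).** *Fix tries $T_L,T_R$ of depth at most $m$, each with at most $M\le(n\ell)^{O(1)}$ nodes. There is a map $\phi$ from anchored strings to integer vectors of dimension $(2Mm)^{O(1)}$ with the following properties.*

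1. *$\|\phi(S,J)\|_\infty\le c$ and $\|\phi(S,J)\|_1\le2|J|\log^2(2M)\log^2(4m)$.*
2. *For each $(u,v)\in T_L\times T_R$ there is a set of at most $\log^2(2m)$ coordinates on which $\phi(S,J)$ sums to $\min\{c,N_{S,J}(u,v)\}$, for every $(S,J)$.*
3. *The vectors of $n$ anchored strings can be computed, in sparse form, in time $\tilde O(n\ell+M)$.*

Under approximate DP, the tries themselves can be found at the same cost in error.

**Theorem 3.3 (Private pair counting).** *Suppose that each user holds an anchored string with at most $K$ anchors.*

*(a) An $(\varepsilon,\delta)$-DP algorithm outputs a function $\hat G\ge0$, supported on a product of two tries, that always satisfies*
$$0\le G(u,v)-\hat G(u,v)\le\tilde O(\sqrt{cK}/\varepsilon)\qquad\text{for all }|u|,|v|\le m.$$
*It takes time $\tilde O(n\ell+nm\sqrt{K/c})$.*

*(b) Given public tries as in Lemma 3.2, an $\varepsilon$-DP algorithm outputs $\hat G\ge0$, supported on $T_L\times T_R$. With probability at least $1-\beta$, it satisfies $0\le G-\hat G\le\tilde O(K/\varepsilon)$ on $T_L\times T_R$. It takes expected time $\tilde O(n\ell+M)$.*

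*In both cases, $\hat G$ can be evaluated at a pair of nodes in time $\tilde O(1)$.*

Both statements are proved in Appendix C.

## 4 REDUCTION FROM SUBSTRING COUNTING TO PAIR COUNTING

Let $c_{\mathcal D}(P)\doteq\max_if_{S_i}(P)$, which is at most $\Delta(P)$.

**Theorem 4.1 (Pattern-optimal private counts).** *There is an $(\varepsilon,\delta)$-DP algorithm that builds a data structure in $\tilde O(n\ell)$ time and space. On a query $P$, the structure returns nonnegative estimates $\hat f(P)\le f_{\mathcal D}(P)$ and $\hat f^1(P)\le f^1_{\mathcal D}(P)$ in time $\tilde O(|P|)$. With probability at least $1-\beta$, every $P\in\Sigma^{1:\ell}$, of scale $m$, satisfies*
$$f_{\mathcal D}(P)-\hat f(P)\le\tilde O\Big(\frac{\sqrt{c_{\mathcal D}(P)\,\Delta(P)}}{\varepsilon}\Big)\le\tilde O\Big(\frac{\Delta(P)}{\varepsilon}\Big),$$
$$f^1_{\mathcal D}(P)-\hat f^1(P)\le\tilde O\Big(\frac{\sqrt{\kappa_m(\mathcal D)}}{\varepsilon}\Big)\le\tilde O\Big(\frac{\sqrt{\min\{\ell/|P|,\,z\}}}{\varepsilon}\Big).$$

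The reduction starts from a simple inequality. For a position $a$ of $P$, write $P|a\doteq(\mathsf L(P,a),\mathsf R(P,a))$. Then $N_{S,J}(P|a)$ counts the occurrences of $P$ whose $a$th symbol lies on an anchor. Hence, for every $J$ and $a$,
$$N_{S,J}(P|a)\le f_S(P).\tag{2}$$
The next lemma gives small anchor sets for which (2) becomes an equality after capping. For $P$ of scale $m$, define
$$w_1(P)\doteq\kappa_m(\mathcal D),\qquad w_c(P)\doteq\min\Big\{\frac{\ell}{\mathrm{per}(P)},\frac{c\,\ell}{|P|}\Big\}\quad(c\ge2).$$

**Lemma 4.2 (Anchors).** *Let $L\doteq\lceil\ln(2n\ell^2/\beta)\rceil$. For each scale $m$ and cap $c$ there are $O(\log 2m)$ rules, each mapping a string $S$ to a set $J(S)$ of its positions. The rules depend on a random seed that is independent of the data. Each can be applied to a dataset in time $\tilde O(n\ell)$.*

*For every $\mathcal D$, the following holds with probability at least $1-\beta$. For every $c$ and every $P$ occurring in $\mathcal D$, there are a position $a$ of $P$ and a rule for $c$ and the scale of $P$ such that, for all $i$,*

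1. *$\min\{c,N_{S_i,J(S_i)}(P|a)\}=\min\{c,f_{S_i}(P)\}$;*
2. *$|J(S_i)|\le C_0L\,w_c(P)$, where $C_0\ge1$ is an absolute constant.*

Appendix D proves the lemma. Appendix E deduces Theorem 4.1 and the following counterpart.

**Theorem 4.3 (Pure DP).** *Each of the following guarantees is achieved with probability at least $1-\beta$ by an $\varepsilon$-DP algorithm.*

*(a) For some $\tau_0\in O(\varepsilon^{-1}\ell\log(n\ell)\log(n\ell/\beta))$, all patterns satisfy $0\le\hat f(P)\le f_{\mathcal D}(P)$, and those with $f_{\mathcal D}(P)\ge\tau_0$ have error $\tilde O(\Delta(P)/\varepsilon)$. The expected time is $\tilde O(n\ell+|\Sigma|)$.*

*(b) All user frequencies are estimated with error $\tilde O(z/\varepsilon)$. The expected time is polynomial.*

The bounds in terms of $\Delta$, $\kappa_m$, $\ell/|P|$ and $z$ in Theorem 4.1 cannot be improved beyond logarithmic factors.

**Theorem 4.4 (Lower bounds).**

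*(a) Let $n\ge1/\varepsilon$ and $\delta\le\varepsilon/10$, and fix any one pattern $P$. If an $(\varepsilon,\delta)$-DP algorithm estimates $f_{\mathcal D}(P)$ to within $\alpha$ with probability $0.9$ on every dataset, then $\alpha\ge\lfloor1/\varepsilon\rfloor\Delta(P)/2$.*

*(b) Let $S$ avoid a symbol $\#\in\Sigma$ and contain $d$ distinct length-$m$ substrings at disjoint, nonadjacent locations. Consider datasets made of copies of $S$ with some symbols overwritten by $\#$. Let $0\le\alpha<\tau\le n-\alpha$. Suppose that on each such dataset, with probability $2/3$, an $(\varepsilon,\delta)$-DP algorithm reports all length-$m$ patterns of user frequency at least $\tau+\alpha$ and none below $\tau-\alpha$. Then*
$$\alpha+1\ge\tfrac1{76}\min\{\sqrt d/\varepsilon,\ 1/\delta\}.$$

In part (b), taking every other novel block gives $d\ge(\kappa_m(S)-1)/2$, and the datasets used in the proof have novelty $O(d)$. So for $\delta\le\varepsilon/\sqrt\ell$, every string $S$ yields instances on which the novelty bound is tight. Taking the substrings $a^m$ for $d$ different letters $a$ gives instances with $z=O(d)$, for any $d\le\ell/(m+1)$ with $d<|\Sigma|$. The proof is in Appendix F.

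## 5 SYNTHETIC CORPORA

Noisy frequencies need not be the frequencies of any dataset. The next theorem converts them into one, with the same number of strings and the same length bound as the input.

**Theorem 5.1 (Pattern-optimal synthetic corpus).** *There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm that outputs $\mathcal D^*\in(\Sigma^{1:\ell})^n$ such that, with probability at least $1-\beta$,*
$$|f_{\mathcal D^*}(P)-f_{\mathcal D}(P)|\le\tilde O(\Delta(P)/\varepsilon)\qquad\text{for every }P\in\Sigma^{1:\ell}.$$
*An $\varepsilon$-DP algorithm, in expected polynomial time, achieves this bound for all $P$ with $f_{\mathcal D}(P)\ge\tau_0$, and error $\tilde O(\ell/\varepsilon)$ for the others.*

User frequencies can be released with smaller error than occurrence frequencies, but they cannot be synthesized efficiently.

**Theorem 5.2 (Hardness for user frequencies).** *Assume that one-way functions exist, and fix $\gamma\in(0,1)$. No polynomial-time $(1,n^{-2})$-DP algorithm outputs, with probability $2/3$ on every input, a dataset $\mathcal D^*\in(\Sigma^{1:\ell})^n$ that preserves the user frequencies of all patterns of length at most three to within $n^{1-\gamma}$. This holds even when $\ell,|\Sigma|\le n^\gamma$.*

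The proofs are in Appendices G and H.

## REFERENCES

A. Aho and M. Corasick. Efficient string matching: An aid to bibliographic search. *Commun. ACM*, 1975.

Anonymous. An improved error bound for differentially private frequent-substring mining. Submission to *ICLR*, 2027.

E. Bao, G. Cormode, X. Xiao, and T. Yu. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075, 2026.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.

D. Belazzougui et al. Queries on LZ-bounded encodings. *DCC*, 2015.

G. Bernardini, P. Bille, I. L. Gørtz, and T. A. Steiner. Differentially private substring and document counting. *PODS*, 2025. arXiv:2412.13813.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

M. Bun, M. Gaboardi, M. Neunhoeffer, and W. Zhang. Continual release of differentially private synthetic data from longitudinal data collections. *PODS*, 2024.

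M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

P. Charalampopoulos, T. Kociumaka, S. Pissis, and J. Radoszewski. Faster algorithms for longest common substring. *ESA*, 2021.

R. Chen, G. Ács, and C. Castelluccia. Differentially private sequential data publication via variable-length n-grams. *CCS*, 2012.

G. Cormode, C. Procopiuc, D. Srivastava, and T. Tran. Differentially private summaries for sparse data. *ICDT*, 2012.

W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. *SIGMOD*, 2022.

C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 2014.

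N. Fine and H. Wilf. Uniqueness theorems for periodic functions. *Proc. AMS*, 1965.

P. Guo, R. Holland, and H. Wu. Fast and optimal differentially private frequent-substring mining. *ICDT*, 2027. arXiv:2603.09166.

J. Kärkkäinen and E. Ukkonen. Lempel–Ziv parsing and sublinear-size index structures for string matching. *WSP*, 1996.

D. Kempa and T. Kociumaka. String synchronizing sets: Sublinear-time BWT construction and optimal LCE data structure. *STOC*, 2019.

K. Kim, S. Gopi, J. Kulkarni, and S. Yekhanin. Differentially private n-gram extraction. *NeurIPS*, 2021.

J. Kulkarni. Early discoveries of Algorithmist I: Promise of provable algorithm synthesis at scale. arXiv:2603.22363, 2026.

C. J. Lebeda, D. Erb, T. Cebere, and A. Bellet. Lumberjack: Better differentially private random forests through heavy hitter detection in trees. arXiv:2605.22756, 2026.

C. J. Lebeda and H. Wu. Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697, 2027.

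A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

J. Rompel. One-way functions are necessary and sufficient for secure signatures. *STOC*, 1990.

D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.

G. Tardos. Optimal probabilistic fingerprint codes. *STOC*, 2003.

J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.

A. Wilkins, D. Kifer, D. Zhang, and B. Karrer. Exact privacy analysis of the Gaussian sparse histogram mechanism. *J. Priv. Confidentiality*, 2024.

J. Zhang, X. Xiao, and X. Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. *SIGMOD*, 2016.

# APPENDIX

## A Related Work

**Private Substrings and Trees.** For cap $c$, BBGS obtain error $\tilde O(\sqrt{c\ell}/\varepsilon)$ under approximate DP, at every pattern length. Kim et al. (2021) and Kulkarni (2026) extract $n$-grams one length at a time, dividing the budget among the lengths. Lebeda et al. (2026), Bao et al. (2026) and Lebeda and Wu (2027) sharpen heavy-hitter search on trees when a user affects one path. Applied to suffixes, these methods still face $\ell$ paths per user. Our trie discovery adapts the binary search over depths of Lebeda et al. (2026). Taking the largest of several truncated lower bounds is the idea behind R2T (Dong et al., 2022).

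**String Indexing.** Treating a cut pattern as a two-dimensional query goes back to Kärkkäinen and Ukkonen (1996). Our marked positions are a variant of the synchronizing sets of Kempa and Kociumaka (2019). Anchoring the first repetitions of a periodic stretch follows Charalampopoulos et al. (2021). Keeping only blocks with leftmost occurrences comes from block trees (Belazzougui et al., 2015).

**Synthetic Data and Lower Bounds.** Chen et al. (2012) and Zhang et al. (2016) sample sequences from private Markov models, without a worst-case guarantee for all substrings. Bun et al. (2024) preserve histograms of windows of one fixed width. Our fitting step is Blackwell's (1956) approachability iteration, in the spirit of the projection mechanism of Nikolov et al. (2013). Theorem 4.4(b) applies the fingerprinting method (Tardos, 2003; Bun et al., 2014). Theorem 5.2 adapts the signature argument of Dwork et al. (2009) and Ullman and Vadhan (2011).

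## B Preliminaries

We use post-processing, group privacy and basic adaptive composition, under which both privacy parameters add (Dwork and Roth, 2014). We also use two combinatorial facts.

- A tree with $M$ nodes splits into downward *heavy paths* such that each root-to-node path meets at most $\log(2M)$ of them (Sleator and Tarjan, 1983).
- A string with periods $p$ and $p'$ and length at least $p+p'$ has period $\gcd(p,p')$ (Fine and Wilf, 1965).

The next lemma is a signed version of the Gaussian sparse histogram (see Wilkins et al., 2024).

**Lemma B.1 (Sparse Gaussian histogram).** *Let $\varepsilon<1$. Suppose that each user holds an integer vector of squared Euclidean norm at most $V\ge1$, and let $x$ be their sum. An $(\varepsilon,\delta)$-DP algorithm, running in time near-linear in the support size of $x$, outputs $\tilde x$ that always satisfies $\|\tilde x-x\|_\infty\le\eta$. Here $\sqrt V\le\eta\in O(\varepsilon^{-1}\sqrt V\log(nV/\delta))$.*

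*Proof.* Put $\sigma\doteq4\sqrt{V\ln(3/\delta)}/\varepsilon$ and $\theta\doteq\sigma\sqrt{2\ln(32nV/\delta)}$. To each nonzero coordinate, add $\mathcal N(0,\sigma^2)$ noise clipped to $[-\theta,\theta]$. Replace results of magnitude at most $\theta$ by zero. The error is at most $\eta\doteq2\theta$.

Fix neighboring sums $x,x'$. Their supports have a union $A$ of size at most $2nV$. Consider the variant that adds unclipped noise on all of $A$ before thresholding. Since $\|x-x'\|_2\le2\sqrt V$, its two output laws are $(\varepsilon,\delta/2)$-indistinguishable (Dwork and Roth, 2014, Theorem A.1). On either input it agrees with our algorithm unless some noise value exceeds $\theta$ in magnitude, which has probability at most $\delta/8$. Finally, $\delta/2+(1+e)\delta/8\le\delta$. □

**Lemma B.2 (Sparse Laplace histogram; Cormode et al., 2012).** *A vector in $\mathbb R^d$ with $\ell_1$-sensitivity $W$ can be released under $\varepsilon$-DP with $\ell_\infty$-error $O(\varepsilon^{-1}W\log(2d/\beta))$, with probability $1-\beta$. The expected time is near-linear in its support size.*

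**Lemma B.3 (VST; Anonymous, 2027, Theorem 4.1).** *There are $\alpha_0\in O(\varepsilon^{-1}\ell\log(n\ell)\log(n\ell/\beta))$, with $\alpha_0\ge\ell$, and an $\varepsilon$-DP algorithm with expected time $O(n\ell\log\ell+|\Sigma|)$ that outputs a trie. With probability $1-\beta$, the trie contains all patterns of frequency at least $3\alpha_0$ and none of frequency below $\alpha_0$.*

## C Proof of the Pair-Counting Theorem

*Proof of Lemma 3.2.* Decompose both tries into heavy paths. List each path from the top as $h_0,h_1,\dots$, and pad it up to index $2m$ with dummy nodes that are prefixes of nothing. A path has at most $m+1$ real nodes, so $h_{2m}$ is a dummy.

Fix $(S,J)$ and write $N\doteq N_{S,J}$. For heavy paths $H=(h_s)$ of $T_L$ and $H'=(h'_t)$ of $T_R$, put $g(s,t)\doteq\min\{c,N(h_s,h'_t)\}$. The vector $\phi$ has one coordinate for each $H$, each $H'$, and each pair of dyadic intervals $[s,s'),[t,t')\subseteq[0,2m)$. Its value is
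$$g(s,t)-g(s',t)-g(s,t')+g(s',t').$$

**Reconstruction.** Each of $[s,2m)$ and $[t,2m)$ is a disjoint union of at most $\log(2m)$ dyadic intervals. The function $g$ vanishes when either index is $2m$. The sum over all pairs of these intervals therefore telescopes to $g(s,t)$. This proves Item 2.

**Norms.** Fix $H$, $H'$ and $[s,s')$, and let $d(t)\doteq g(s,t)-g(s',t)$. The coordinates are the differences $d(t)-d(t')$. Since $0\le d\le c$, they have magnitude at most $c$. Moreover,
$$d(t)=\min\Big\{N(h_s,h'_t)-N(h_{s'},h'_t),\ \ \max\{0,\,c-N(h_{s'},h'_t)\}\Big\}.\tag{3}$$
The first term counts anchors whose left context begins with $h_s$ but not $h_{s'}$, and whose right context begins with $h'_t$. It is nonincreasing in $t$. The second term is nondecreasing in $t$. Thus $d$ rises and then falls, and its total variation is at most $2r$, where
$$r\doteq N(h_s,h'_0)-N(h_{s'},h'_0).$$

Now fix the lengths of both dyadic intervals. Summing magnitudes over $[t,t')$ gives at most $2r$. Summing this over $[s,s')$ gives at most $2N(h_0,h'_0)$. An anchor is counted by $N(h_0,h'_0)$ for at most $\log^2(2M)$ pairs $(H,H')$, and there are $\log^2(4m)$ pairs of lengths. This proves Item 1.

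**Running Time.** Walk $T_R$ inside the suffix tree of the dataset, and $T_L$ inside that of the reversed dataset. A top-down pass then finds the longest prefix of every context in its trie.

For one user and one pair $(H,H')$, represent each anchor by the last indices that it matches on the two paths. Then $N(h_s,h'_t)$ is a planar dominance count, which a range tree evaluates in polylogarithmic time. Only intervals with $r>0$ matter. For each, one binary search finds where the two terms of (3) cross, and further binary searches find the at most $2r$ places where $d$ changes. Each change affects $O(\log 2m)$ coordinates. The values $r$ sum to $\tilde O(|J|)$, which proves Item 3. □

*Proof of Theorem 3.3.* We may assume $K\le\ell$. For (a), we call Lemma B.1 exactly $2\log(2m)+1$ times and split the budget equally. Privacy follows by composition.

**Finding the Tries.** Start with $T_R=\{\mathsf e\}$ and run rounds $h=m,m/2,\dots,1$. In round $h$, each anchor considers the prefixes of its right context whose lengths are multiples of $h$ and at most $m$. It nominates the shortest one not yet in $T_R$, if there is one. A user's vote for a string is the number of that user's nominations for it, capped at $c$.

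Each vote vector has squared norm at most $cK$. Release the total votes with error $\eta$, where $\sqrt{cK}\le\eta\le\tilde O(\sqrt{cK}/\varepsilon)$. Insert every string with noisy vote at least $2\eta$, together with its prefixes.

We claim that after round $h$, the trie contains every $v$ such that $h$ divides $|v|$, $|v|\le m$ and $G(\mathsf e,v)\ge3\eta$. Suppose that such a $v$ is absent before the round. By induction, $|v|$ is an odd multiple of $h$. Its prefix of length $|v|-h$ is then empty, or is present by induction and monotonicity. So every anchor whose right context begins with $v$ nominates $v$. Its vote is $G(\mathsf e,v)\ge3\eta$, and it is inserted.

Build $T_L$ in the same way. For $|u|,|v|\le m$, monotonicity now gives
$$(u,v)\notin T_L\times T_R\quad\Longrightarrow\quad G(u,v)<3\eta.\tag{4}$$

A selected string has true vote at least $\eta$, and the votes total at most $nK$. Each round therefore adds at most $nm\sqrt{K/c}$ nodes. Nominations are found as in the preceding proof and grouped by their locations in the suffix tree. This gives the stated time. Tries and histograms are released in sorted order, without pointers into the data.

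**Counting.** The vectors of Lemma 3.2 satisfy $\|\phi\|_2^2\le\|\phi\|_\infty\|\phi\|_1\le\tilde O(cK)$. Release their sum by Lemma B.1. Item 2 gives an estimate of $G$ on $T_L\times T_R$ with a known error bound $E\in\tilde O(\sqrt{cK}/\varepsilon)$. Subtract $E$ and take the positive part to obtain $\hat G$. Outside $T_L\times T_R$, set $\hat G=0$ and apply (4).

For (b), the sum of the vectors has $\ell_1$-sensitivity $\tilde O(K)$. Release it by Lemma B.2 and define $\hat G$ in the same way. □

## D Proof of the Anchor Lemma

### D.1 Marked Positions

Fix a power of two $k\le\ell$, and let $b\doteq\lfloor k/3\rfloor$. For $1\le j\le|S|-k+1$, the *gram* $W_j$ is the length-$k$ substring of $S$ starting at $j$. It is *periodic* if its smallest period is at most $b$. A *window* is an interval of at most $b+1$ gram positions. A *run* is a maximal interval of positions with periodic grams. For $0<j-i\le b$, we have two facts.

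**(F1)** If $W_i=W_j$, then this gram has period $j-i$.

**(F2)** If $W_i$ and $W_j$ are periodic, then they have the same smallest period $p$, and the substring that they span has period $p$.

The first is immediate. For the second, let $p,p'$ be the smallest periods. The overlap has length at least $k-b\ge p+p'$, so it has period $\gcd(p,p')$. It contains a full period of each gram, so both grams have period $\gcd(p,p')$. Hence $p=p'$, and the period extends across the overlap.

By (F2), a window meets at most one run. Also, the grams of a run share one smallest period, which is a period of the substring spanned by the run.

The seed *samples* each string in $\Sigma^k$ independently with probability $\min\{1,3L/k\}$. Position $j$ is *marked* if either

- $W_j$ is nonperiodic and sampled, or
- $j\ge2$ and exactly one of $W_{j-1},W_j$ is periodic.

Let $A_k(S)$ be the set of marked positions. Marking is local, so
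$$a\in A_k(P)\ \text{ and }\ P\text{ occurs in }S\text{ at }i\quad\Longrightarrow\quad i+a-1\in A_k(S).\tag{5}$$

By (F1), the nonperiodic grams in a window are distinct, so they are sampled independently. A window of $b+1$ nonperiodic grams has no sample with probability at most $e^{-L}$. The expected number of sampled nonperiodic grams in a window is at most $2L$. By a Chernoff bound, it exceeds $12L$ with probability at most $e^{-L}$. There are at most $n\ell$ maximal windows for each of at most $\ell$ values of $k$. With probability $1-\beta$, neither event occurs anywhere in $\mathcal D$, and we condition on this.

A window meets at most one run, so it has at most three marks of the second kind. Therefore
$$\text{every window has at most }12L+3\text{ marked positions.}\tag{6}$$
Furthermore,
$$P\text{ occurs in }\mathcal D,\quad|P|\ge k+b,\quad\mathrm{per}(P)>b\quad\Longrightarrow\quad A_k(P)\neq\emptyset.\tag{7}$$
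Indeed, the grams of $P$ cannot all be periodic, since $P$ would then have period at most $b$. If some but not all are periodic, there is a mark of the second kind. If none is periodic, one of the first $b+1$ is sampled.

### D.2 The Rules

Fix a scale $m$ and a cap $c$, and let $k_m\doteq\max\{1,m/4\}$. Every $P$ of scale $m$ has $|P|\ge k+\lfloor k/3\rfloor$ for all $k\le k_m$. To prove Item 1, it suffices to anchor the $a$th symbol of each of the first $c$ occurrences of $P$ in each $S_i$.

**Plain Rules.** For each power of two $k\le k_m$, one rule is $J(S)=A_k(S)$. Given $P$, choose the largest such $k$ with $k\le\mathrm{per}(P)$. Since $\mathrm{per}(P)\le4k_m$, we have $k\ge\mathrm{per}(P)/4$. By (7) and (5), some position $a$ is anchored in every occurrence. By (6), $|J(S_i)|\in O(L\ell/\mathrm{per}(P))$.

**The Run Rule.** Let $k=k_m$ and start with $A_k(S)$. In each run, add the first $c+1$ positions that hold the lexicographically least gram of the run, or all of them if there are fewer. If $\mathrm{per}(P)>b$, then (7) and (5) apply as before.

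Otherwise, let $p\doteq\mathrm{per}(P)\le b$. The grams of $P$ form one run, and their common smallest period is a period of $P$, so it equals $p$. There are more than $p$ of these grams, and any $p$ consecutive ones are distinct by (F1). Let $a\le p$ be the position of the least one.

The grams of an occurrence of $P$ lie in one run of $S$. This run also has period $p$, and hence the same set of grams. Its least gram appears at positions $j_1<j_2<\cdots$, spaced $p$ apart. An occurrence at $i$ has $i+a-1=j_t$ for some $t$. If $t\ge3$, then $i-p>j_{t-2}$ is still in the run, so $P$ also occurs at $i-p$. Thus the occurrences in this run use consecutive indices $t$, starting at $1$ or $2$. The first $c$ of them are anchored. In particular, so are the first $c$ occurrences in all of $S$.

Any $m$ consecutive gram positions are covered by $O(1)$ windows, so they hold $O(cL)$ anchors. Hence $|J(S_i)|\in O(cL\ell/|P|)$. For $c\ge2$, the better of this rule and the plain rule gives Item 2.

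**Pruning When $c=1$.** In this case, the run rule keeps an anchor only if it lies in a novel block, in the block after a novel block, or among the last $m$ positions. This leaves $O(L\kappa_m(S))$ anchors. Let $i$ be the leftmost occurrence of $P$. If $i\le|S|-m+1$, then the length-$m$ substring at $i$ is also a leftmost occurrence, so $i$ is in a novel block. Otherwise, the occurrence lies within the last $m$ positions. In both cases its anchor is kept.

**Running Time.** A suffix tree gives equality, order and leftmost occurrences of substrings of any fixed length. The seed is drawn only for grams that occur. To find periodic grams when $b\ge1$, group the positions into intervals of length $b$. The grams of a group share a substring of length at least $2b$; compute its smallest period $p$ in time $O(k)$. By the argument for (F2), a gram of the group is periodic exactly when $p\le b$ and it has period $p$. Extending the period in both directions decides this for the whole group in time $O(k)$. This completes the proof of Lemma 4.2. □

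## E Proof of the Main Theorem

*Proof of Theorem 4.1.* A *layer* consists of a scale $m$, a power of two $c<2\ell$, one rule for $(m,c)$, and a power of two $K\le6C_0Lc\ell/m$. In this layer, user $i$ takes the anchors $J(S_i)$ if there are at most $K$ of them, and none otherwise. There are $\tilde O(1)$ layers.

Run Theorem 3.3(a) on every layer, splitting the budget equally. Define $\hat f(P)$ as the maximum of $\hat G(P|a)$ over all positions $a$ and all layers at the scale of $P$. Define $\hat f^1(P)$ in the same way, using only layers with $c=1$.

**Privacy.** Fix the seed. In each layer, a user's anchors depend only on that user's string, and there are at most $K$ of them. Composition gives $(\varepsilon,\delta)$-DP for every seed, and hence for a random seed. The seed is not needed to answer queries.

**Utility.** By (2), the estimates never exceed the true values. In particular, they are exact for patterns absent from $\mathcal D$.

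Condition on the event of Lemma 4.2. Let $P$ occur in $\mathcal D$, and let $c<2\ell$ be a power of two. By (1) and $m<2\ell$, we have $w_c(P)\le3c\ell/m$. So the rule provided by the lemma appears in a layer with
$$C_0Lw_c(P)\le K<2C_0Lw_c(P).$$
No user loses anchors in this layer, so $G(P|a)=f^c_{\mathcal D}(P)$ for the position $a$ from the lemma. Call this the *exact layer* for $(P,c)$. Its error is $\tilde O(\sqrt{c\,w_c(P)}/\varepsilon)$. Taking $c=1$ and using (1) proves the bound for user frequencies.

For occurrence frequencies, we first check that
$$c\le2\Delta(P)\quad\Longrightarrow\quad w_c(P)\le4\Delta(P).\tag{8}$$
For $c=1$, this follows from (1) and $\Delta(P)\ge\lfloor\ell/|P|\rfloor\ge1$. For $c\ge2$ and $|P|\le\ell/2$, we have $\ell/\mathrm{per}(P)\le2\Delta(P)$. For $c\ge2$ and $|P|>\ell/2$, we have $c\ell/|P|\le2c$.

Now let $c$ be the least power of two that is at least $c_{\mathcal D}(P)$. Then $f^c_{\mathcal D}(P)=f_{\mathcal D}(P)$, and (8) gives $c\,w_c(P)\le8c_{\mathcal D}(P)\Delta(P)$, as required.

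**Running Time.** The bound on $K$ gives $nm\sqrt{K/c}\in\tilde O(n\sqrt{\ell m})\subseteq\tilde O(n\ell)$. For queries, equip every trie with Aho–Corasick (1975) failure links. After reading $P$, the chain of links lists all suffixes of $P$ in $T_R$. Reading the reverse of $P$ does the same for its left contexts in $T_L$. This finds every $a$ with $P|a\in T_L\times T_R$ in time $\tilde O(|P|)$. Building the links takes time near-linear in the total length of the selected strings, which was bounded in Appendix C. □

*Proof of Theorem 4.3.* We use the same layers with Theorem 3.3(b), cutting the supplied tries at depth $m$. The privacy budget and failure probability are divided among the calls. On the success event, no estimate exceeds its true value. If both contexts of $P|a$ are in the tries, the exact layer has error $\tilde O(w_c(P)/\varepsilon)$.

For (a), spend a constant fraction of the budget on Lemma B.3. Run it on $\mathcal D$ to get $T_R$, and on the reversed strings to get $T_L$. On success, each trie has at most $1+n\ell^2/\alpha_0\le1+n\ell$ nodes; abort if either is larger. Let $\tau_0\doteq3\alpha_0$. If $f_{\mathcal D}(P)\ge\tau_0$, then every nonempty substring of $P$ has frequency at least $\tau_0$. Both contexts are therefore in the tries, and (8) gives the bound.

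For (b), use only $c=1$ and process the scales in increasing order. At scale $1$, use the trie of $\Sigma$ on both sides. Before scale $2m$, let $F$ be the set of patterns of length at most $m$ with positive estimate. It can be listed from the pairs of trie nodes. On success, $F$ contains only substrings of $\mathcal D$; abort if $|F|>n\ell^2$. Let $T_R$ consist of all substrings of the concatenations $XY$ with $X,Y\in F$, together with $\mathsf e$, and let $T_L$ consist of their reversals. These tries have polynomial size and depend only on earlier outputs, so composition gives privacy.

By (1), the errors of all exact layers have a common bound $E^*\in\tilde O(z/\varepsilon)$. We show by induction on the scale that every estimate has error at most $E^*$. This holds at scale $1$, and it is trivial when $f^1_{\mathcal D}(P)\le E^*$. Otherwise, write a pattern of scale $2m$ as $P=XY$ with $1\le|X|,|Y|\le m$. Both parts have user frequency above $E^*$, so both lie in $F$. Hence every context of $P$ is in the tries, and the exact layer applies. □

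## F Proof of the Lower Bounds

*Proof of Theorem 4.4.* For (a), let $t\doteq\lfloor1/\varepsilon\rfloor$. Take a dataset that avoids $P$, and replace $t$ strings by strings with $\Delta(P)$ occurrences. If $\alpha<t\Delta(P)/2$, the estimate distinguishes the two datasets with probability $0.9$. Group privacy then gives $0.9\le e^{t\varepsilon}(0.1+t\delta)\le0.2e$, which is false.

For (b), call the substrings $P_1,\dots,P_d$. A vector in $\{0,1\}^d$ defines a string by keeping the selected locations of $S$ and overwriting everything else with $\#$. This string contains $P_j$ exactly when its $j$th bit is one.

Let $t_0\doteq\lceil\tau-\alpha\rceil-1$ and $t\doteq\lceil\tau+\alpha\rceil-t_0\le2\alpha+2$. Draw independent $p_1,\dots,p_d$ with density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Give $t$ users independent bits $X_{ij}\sim\mathrm{Bernoulli}(p_j)$. Give $t_0$ users all ones, and the remaining users all zeros. Let $a_j\in\{0,1\}$ indicate that $P_j$ is reported, and put
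$$U_{ij}\doteq\frac{X_{ij}-p_j}{\sqrt{p_j(1-p_j)}},\qquad Z_i\doteq\sum_ja_jU_{ij}.$$

**Accuracy Forces Correlation.** The polynomial $g_j(p)\doteq\mathbb E[a_j\mid p_j=p]$ has $g_j(0)\le1/3$ and $g_j(1)\ge2/3$. Differentiating the Bernoulli probabilities gives
$$\mathbb E\Big[a_j\sum_iU_{ij}\,\Big|\,p_j=p\Big]=g_j'(p)\sqrt{p(1-p)}.$$
Integrating against the density and summing over $j$ yields $\sum_i\mathbb EZ_i\ge d/(3\pi)$.

**Privacy Limits Correlation.** Define $Z_i'$ like $Z_i$, but using the output on the dataset in which user $i$ has a fixed string. Given $p$ and that output, the $U_{ij}$ are independent, with mean zero and variance one. Hence $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt d$.

Given $p$ and $X$, both $|Z_i|$ and $|Z_i'|$ are at most $\sum_j|U_{ij}|$, whose mean is at most $d$. Applying DP to the positive and negative parts separately, and then averaging, gives
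$$\mathbb EZ_i\le\mathbb EZ_i'+(e^\varepsilon-1)\mathbb E|Z_i'|+2\delta d\le2\varepsilon\sqrt d+2\delta d.$$
Combining the two bounds yields $2\alpha+2\ge t\ge\min\{\sqrt d/\varepsilon,1/\delta\}/(12\pi)$. □

## G Construction of the Synthetic Corpus

*Proof of Theorem 5.1.* Run Theorem 4.1 with failure probability $\beta/2$, and let $E\Delta(P)$ be its error bound, where $E\in\tilde O(1/\varepsilon)$. Everything that follows is post-processing. Define the box
$$B\doteq\prod_{P\in\Sigma^{1:\ell}}\big[\lceil\hat f(P)\rceil,\ \lceil\hat f(P)+E\Delta(P)\rceil\big].$$
For pure DP, use Theorem 4.3(a) instead, and raise each upper endpoint to $\lceil\tau_0\rceil$ if it is smaller. On success, this does not change the intervals of patterns with frequency at least $\tau_0$.

We condition on success, so that $f_{\mathcal D}\in B$. Only polynomially many lower endpoints are nonzero, and they can be listed from the pairs of trie nodes. It remains to find $n$ strings whose frequency of each $P$ is within $\tilde O(\Delta(P))$ of its interval.

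**A Fractional Corpus.** View $f_x$ as a vector indexed by patterns. Let $R\doteq2n\ell^2$, so that $\|nf_x-f_{\mathcal D}\|_2\le R$ for every $x\in\Sigma^{1:\ell}$. Choose any $x_1$. Given $x_1,\dots,x_t$, put
$$y_t\doteq\frac nt\sum_{s\le t}f_{x_s}.$$
Let $\pi_t$ be the point of $B$ nearest to $y_t$, and let $d_t\doteq\|y_t-\pi_t\|_2$. Choose $x_{t+1}\in\Sigma^{1:\ell}$ to minimize $\langle y_t-\pi_t,f_x\rangle$.

This choice takes polynomial time. The vector $y_t-\pi_t$ is supported on the listed patterns and the substrings of $x_1,\dots,x_t$. Build the Aho–Corasick automaton of this support. Give each state the total weight of the support patterns that are suffixes of its string. Then $\langle y_t-\pi_t,f_x\rangle$ is the weight of the walk that reads $x$, and dynamic programming finds the lightest walk of length between $1$ and $\ell$.

Since $f_{\mathcal D}$ is a sum of $n$ vectors $f_{S_i}$, minimality gives $\langle y_t-\pi_t,\,nf_{x_{t+1}}-f_{\mathcal D}\rangle\le0$. The point $(t\pi_t+f_{\mathcal D})/(t+1)$ lies in $B$, so
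$$(t+1)^2d_{t+1}^2\le\|t(y_t-\pi_t)+(nf_{x_{t+1}}-f_{\mathcal D})\|_2^2\le t^2d_t^2+R^2.$$
As $d_1\le R$, we obtain $d_t^2\le R^2/t$. After $Q\doteq R^2$ steps, every coordinate of $y_Q$ is within $1$ of its interval.

**Rounding.** Form the layers of Appendix E for the dataset $(x_1,\dots,x_Q)$, with a fresh seed and failure probability $\beta/2$. In each layer, apply Lemma 3.2 to the trie of all substrings of this dataset of length at most $m$ and the trie of their reversals. Let $\Phi_t$ be the concatenation, over all layers, of the vectors $\phi/K$ of $x_t$, followed by one coordinate equal to $1$. By Item 1 of the lemma, $\|\Phi_t\|_1\le\Lambda$ for some $\Lambda\in\tilde O(1)$.

The method of Beck and Fiala (1981) finds $\chi\in\{0,1\}^Q$ in polynomial time with
$$\Big\|\sum_t\Big(\chi_t-\frac nQ\Big)\Phi_t\Big\|_\infty\le\Lambda.\tag{9}$$
We recall the argument. Start with $\chi_t=n/Q$ for all $t$. While $s\ge1$ variables are fractional, fewer than $s$ coordinates have total magnitude above $\Lambda$ over those variables. Move the fractional variables in a direction that preserves these coordinates, until another variable reaches $0$ or $1$. Once a coordinate stops being preserved, it can change by at most $\Lambda$ in total.

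Let $P$ occur in some $x_t$, and let $c$ be the least power of two that is at least $\Delta(P)$. By (8), the exact layer for $(P,c)$ has $K\in\tilde O(\Delta(P))$. In that layer, $f_{x_t}(P)$ equals $K$ times a sum of at most $\log^2(2m)$ coordinates of $\Phi_t$, and the coordinates are the same for all $t$. Hence (9) gives
$$\Big|\sum_t\chi_tf_{x_t}(P)-y_Q(P)\Big|\le K\Lambda\log^2(2m)\in\tilde O(\Delta(P)).$$
For all other patterns, both terms on the left are zero.

By the last coordinate of (9), the number of selected strings is within $\Lambda$ of $n$. Add or remove at most $\Lambda$ strings to obtain $\mathcal D^*$. This changes the frequency of each $P$ by at most $\Lambda\Delta(P)$. □

## H Hardness of Synthesizing User Frequencies

*Proof of Theorem 5.2.* One-way functions imply a signature scheme that is existentially unforgeable under chosen-message attack (Rompel, 1990). Draw a key pair with security parameter $s$. Write the verifier as a CNF formula $\psi$ with $r$ variables and size polynomial in $s$. Its satisfying assignments consist of an $s$-bit message, a valid signature, and the verifier's gate values.

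**Assignments as Strings.** Build a directed acyclic graph with nodes $q_0,\dots,q_r$. Join $q_{j-1}$ to $q_j$ by two internally disjoint paths, one for each value of variable $j$. Label the edges of each path by the clauses that this value satisfies, and append two edges with a dummy label. Paths from $q_0$ to $q_r$ correspond to assignments. Write each such path as an alternating string of node names and edge labels. These symbols form the alphabet.

Call a pattern of length at most three *illegal* if it occurs in none of these strings. A string with no illegal substring alternates between nodes and labels and follows edges of the graph. It therefore extends to a path from $q_0$ to $q_r$, which can be found efficiently. If the string also contains every clause label, this path gives a satisfying assignment, and hence a validly signed message.

**The Attack.** Pad $\ell$ and $|\Sigma|$ to fixed polynomials in $s$, and choose a polynomial $n$ with $n^\gamma>\max\{\ell,4|\Sigma|^3\}$. Sign $n$ independent uniform messages $\mu_1,\dots,\mu_n$, and let $\mathcal D$ consist of the corresponding strings. Every clause label has user frequency $n$, and every illegal pattern has user frequency zero.

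In an accurate $\mathcal D^*$, each clause label is missing from at most $n^{1-\gamma}$ strings, and each illegal pattern occurs in at most $n^{1-\gamma}$ strings. There are at most $4|\Sigma|^3<n^\gamma$ such conditions, so some string violates none. Decode the first such string into a signed message $\mu$.

By unforgeability, $\mu\in\{\mu_1,\dots,\mu_n\}$ with probability at least $1/2$ for large $s$. Hence $\Pr[\mu=\mu_i]\ge1/(2n)$ for some $i$. If $S_i$ is replaced by a fixed string, the output is independent of $\mu_i$, and this probability is at most $2^{-s}$. Privacy gives $1/(2n)\le e\,2^{-s}+n^{-2}$, which fails for large $s$. □
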